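# Half the Dimensions: A Law of Inertia for the Trained Rank of Joint-Embedding Predictive Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank that a Joint-Embedding Predictive Architecture (JEPA) reaches depends on how its predictor is initialised. Stability theory describes the start of training, but not the rank at convergence. We determine that rank for the linear JEPA on masked, standardised data, with a jointly trained predictor and an exponential moving average (EMA) teacher. From almost every initial direction, at small enough scale, training converges to a leading principal subspace of the data. If the initial encoder is below an explicit threshold, the dimension of this subspace is **the number of eigenvalues of the initial predictor with positive real part**, capped by the input dimension. A Gaussian predictor then loses half of the embedding dimensions permanently, while a predictor near a multiple of the identity loses none. The same threshold gives the exact basin of total collapse. The predictor need not be symmetric, normal, or aligned with the encoder. In a solvable case we also show that a slow teacher recovers almost all of the lost dimensions.

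## 1 Introduction

A JEPA learns by predicting the embedding of one view of an input from the embedding of another [3]. A constant encoder minimises this loss. Methods of this kind usually avoid that solution, but they can still use only part of the embedding space [9].

De Melo Costa et al. [4] analyse collapse by linearising training at the zero encoder. A mode escapes when its drive exceeds its decay, and the escaping modes give a *rank budget*. They prove that this budget bounds the rank of the growing component when the predictor is frozen and symmetric. They also show that the count of escaping modes persists under joint training while the encoder is small. Their experiments suggest more: the budget correlates with the rank after training, and an identity-biased predictor raises that rank.

Does the initial predictor determine the rank at convergence? A linearisation cannot decide this. A small predictor grows by an arbitrarily large factor during training, and each learned feature changes the dynamics of the remaining ones. We prove that the initial count nevertheless survives, and that it is an equality. Our contributions are:

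- **An exact formula for the trained rank.** We prove convergence of the full nonlinear flow and identify the learned subspace and its dimension (Theorem 3.2).
- **A cause of dimensional collapse.** In the small-encoder regime, a Gaussian predictor yields half rank, even when its scale is so small that every drive exceeds the corresponding decay in magnitude.
- **The effect of three controls.** We compute the rank gained from an identity bias, locate the role of the predictor learning rate, and show that the EMA rate can change the final rank (Section 4).

## 2 Related Work

**Training dynamics of non-contrastive learning.** Tian et al. [16] analyse isotropic data with a symmetric predictor. Wang et al. [17] set the predictor from the encoder and start the encoder at a multiple of the identity. Littwin et al. [11] solve deep linear JEPAs from aligned orthogonal weights. Ponce et al. [12] characterise full-rank equilibria of the linear model. For nonparametric encoders with an optimal regularised predictor, Arbel et al. [1] prove convergence and find stable equilibria of different ranks. These works do not determine the rank selected from a generic, gradient-trained predictor. Wen and Li [18] study an identity-initialised prediction head in a nonlinear model with two features.

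**Conserved quantities.** The balance between adjacent layers is a known invariant [2, 16]. Demirel et al. [5] use it to guarantee full rank, which is the case $\omega=0$ of our lower bound. Senge [13, §10.37.5] reports that eigenvalue signs are conserved in a self-predictive flow whose predictor is optimal and symmetric. Our predictor is non-normal, so its eigenvalues could cross the imaginary axis anywhere. We exclude this with a family of invariants modelled on the frequency-domain inequalities of Riccati theory [19].

**Small initialisation.** Learning through successive rank-one escapes was studied for supervised linear networks in [8, 10]. We borrow that picture and prove every stage of it for a flow that is not a gradient flow.

## 3 A Law of Inertia: Global Analysis of Coupled JEPA Dynamics

### 3.1 Linear Model

We use the model of [4]. The encoder is $W\in\mathbb R^{d\times N}$, the teacher is $Y\in\mathbb R^{d\times N}$, and the predictor is $P\in\mathbb R^{d\times d}$; the last two are called $W_a$ and $W_p$ there. For an input $\mathbf x$ with context view $\mathbf x_1$, put $A=\mathbb E[\mathbf x_1\mathbf x_1^\top]$ and $C=p_{tgt}\mathbb E[\mathbf x\mathbf x_1^\top]$, where $p_{tgt}>0$ is the target keep probability. With relative predictor learning rate $\eta>0$ and EMA rate $\beta>0$, training follows

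$$
\dot W=P^\top R,\qquad \dot P=\eta RW^\top,\qquad \dot Y=\beta(W-Y),\qquad R:=YC-PWA. \tag{1}
$$

**Assumption 3.1 (Ordered data modes).** In an orthonormal basis $e_1,\dots,e_N$, we have $A=\operatorname{diag}(a_j)$ and $C=\operatorname{diag}(c_j)$. Both $c_j$ and $\lambda_j:=c_j/a_j$ are positive and strictly decreasing in $j$.

This holds exactly for the masking model of [4] on standardised features. Let the data covariance have unit diagonal and distinct positive eigenvalues $s_j$, and let each feature be kept with probability $q\in(0,1)$. Then $a_j=q(1-q)+q^2s_j$ and $c_j=p_{tgt}qs_j$, and the $e_j$ are the principal directions.

### 3.2 The Trained Rank

We initialise at $P=\alpha G$ and $W=Y=\alpha Z$. Let $n_+(G)$ count the eigenvalues of $G$ with positive real part. A matrix is *Hurwitz* if all its eigenvalues have negative real part. For real $\omega$, define

$$
\Phi_\omega(G,Z)=(G-i\omega I)^*(G-i\omega I)-\eta ZZ^\top,\qquad
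\chi=\sqrt\eta\,\sup_\omega\|Z^\top(G-i\omega I)^{-1}\|_2. \tag{2}
$$

Set $\chi=\infty$ if $G$ has an eigenvalue on the imaginary axis. Then $\chi<1$ exactly when every $\Phi_\omega$ is positive definite. For almost every $G$ this holds once $Z$ is small, which is the regime of the linearisation in [4].

**Theorem 3.2 (Law of inertia).** *Under Assumption 3.1, for Lebesgue-almost every $(G,Z)$ there is an integer $r$ with the following properties.*

*(a) For every $\beta>0$ and all sufficiently small $\alpha>0$, the solution of (1) converges. The row space of the limit $W_\infty$ is exactly $\operatorname{span}(e_1,\dots,e_r)$, and*
$$\eta W_\infty^\top W_\infty=\operatorname{diag}(\lambda_1^2,\dots,\lambda_r^2,0,\dots,0)+O(\alpha^2).$$

*(b) If $\chi<1$, then*
$$\boxed{\,r=\min\{N,\ n_+(G)\}\,}.$$

*(c) For every $\omega$, $r$ is at least the number of negative eigenvalues of $\Phi_\omega(G,Z)$. Total collapse, $r=0$, occurs if and only if $G$ is Hurwitz and $\chi<1$.*

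For small $\alpha$, the Jacobian of [4] has $n_+(G)$ unstable directions per data mode. Part (b) identifies this count with the rank at infinite time. The absolute-value budget used in their experiments discards signs, and equals $\min(d,N)$ in this regime.

### 3.3 Why the Count Survives Training

Replacing $(W,Y)$ by $\sqrt\eta\,(W,Y)$ reduces to $\eta=1$. While all weights are small, the teacher tracks the encoder and the decay is of higher order. This leaves the *small-weight flow*

$$
\dot P=WCW^\top,\qquad \dot W=P^\top WC. \tag{3}
$$

**Lemma 3.3.** *Every $\Phi_\omega(P,W)$ is constant along (3).*

*Proof.* We have $\Phi_\omega=D+i\omega(P-P^\top)+\omega^2I$, where $D=P^\top P-WW^\top$. Differentiation shows that $D$ is conserved by both (1) and (3). Along (3), $\dot P$ is symmetric. ∎

If $\chi<1$, no eigenvalue of $P$ can therefore reach the imaginary axis along (3). However, (3) can blow up. Appendix A shows that a generic blow-up removes one eigenvalue from the right half-plane and leaves a smaller system of the same kind. Appendix B shows that (1) follows these reductions, learning one data mode in each, and then converges.

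## 4 Controlling the Trained Rank: Three Mechanisms

**Mechanism 1: Identity bias.**

**Corollary 4.1.** *Let $N\ge d$ and $G=gI+G_0$, where $G_0$ has independent $\mathcal N(0,1/d)$ entries and $0\le g\le1$. Let $Z=\delta Z_0$, where $Z_0$ is independent of $G_0$ and has a density. Then $\Pr(r=n_+(G))\to1$ as $\delta\to0$. As $d\to\infty$,*
$$\frac{n_+(G)}d\longrightarrow\frac12+\frac{\arcsin g+g\sqrt{1-g^2}}\pi\quad\text{in probability.}$$
*For $g=0$, $\mathbb E\,n_+(G)=d/2$ in every dimension. In contrast, $r=d$ for almost every pair with $\|G-I\|_2+\sqrt\eta\|Z\|_2<1$.*

*Proof.* The quantity $\chi$ is almost surely finite and proportional to $\delta$. By the circular law [15], the empirical spectrum of $G_0$ tends to the uniform law on the unit disc. The displayed limit is the mass of $\{\operatorname{Re}>-g\}$. The expectation follows from the symmetry $G_0\mapsto-G_0$. The last condition implies $n_+(G)=d$ and $\chi<1$. ∎

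**Mechanism 2: Predictor learning rate.** Since $\chi$ is proportional to $\sqrt\eta$, a faster predictor has no effect on $r$ until $\chi$ reaches one. At that point total collapse becomes impossible. Once $\eta ZZ^\top\succ G^\top G$, part (c) gives $r=d$.

**Mechanism 3: A slow teacher.** Theorem 3.2 fixes $\beta$ before shrinking $\alpha$. The order matters, as a solvable case shows. Take whitened data, $A=aI$ and $C=cI$. Put $\sigma=a\alpha^2$, $\mu=c/(a\alpha)$ and

$$
\mu_\beta(\theta)=\mu\cos\theta+\frac{\beta\sigma}{(\beta+\sigma)^2}\,\mu^2\sin^2\theta. \tag{4}
$$

The condition $\mu_\beta(\theta)>1$ is the local escape criterion for a complex drive from [4, Appendix A]. Here it also decides the limit of joint training.

**Theorem 4.2.** *Fix any $\alpha,\beta,\eta>0$. Start from $P=\alpha O$ and $W=Y=\varepsilon V$, where $O$ is orthogonal and $VV^\top=I_d$. Suppose no eigenvalue $e^{i\theta}$ of $O$ has $\mu_\beta(\theta)=1$. For all small $\varepsilon>0$, the solution of (1) converges, and $\operatorname{rank}W_\infty$ is the number of eigenvalues with $\mu_\beta(\theta)>1$.*

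The proof is in Appendix C. For Haar-distributed $O$, the eigenangles become uniform as $d\to\infty$. By (4), the retained fraction then tends to $1/2$ as $\alpha\to0$ with $\beta$ fixed. It tends to $1$ when $\alpha^3\ll\beta\ll\alpha$.

## 5 Discussion

The signs of the initial predictor's eigenvalues have a permanent effect. Under $\chi<1$, the dimensions lost in Theorem 3.2 stay unused even though predictable data modes remain. Changing the masking ratio or further shrinking the common scale $\alpha$ does not recover them. An identity bias does, which gives a mechanism in the linear model for the rank gains observed in [4].

**Limitations.** The results concern linear population dynamics without weight decay. The required smallness of $\alpha$ is not quantified. For Gaussian predictors, the encoder scale allowed by $\chi<1$ depends on $d$, and for $\chi>1$ we give only a lower bound on $r$. The almost-everywhere statement does not cover exactly symmetric or orthogonal $G$. The slow-teacher result is proved only in the setting of Theorem 4.2.

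## 6 Conclusion

For a linear JEPA started from small weights, with the encoder below an explicit threshold, the data determine the order in which features are learned. The inertia of the initial predictor determines how many are learned.

## Appendix A: The Small-Weight Flow

Throughout the proofs, $\eta=1$ and $|\cdot|$ is the Frobenius norm. The positive constants $K,\kappa$ may change from line to line. We use three standard results for smooth vector fields.

- **(F1)** The points converging to equilibria with at least $j$ eigenvalues of positive real part lie in a countable union of $C^1$ submanifolds of codimension at least $j$. This follows from the centre-stable manifold theorem [14, Theorem III.7] and a countable covering.
- **(F2)** If $f$ is real analytic, a bounded solution of $du/ds=-\nabla f(u)+O(e^{-s})$ converges to a critical point of $f$ [7].
- **(F3)** If a manifold of equilibria has all transverse eigenvalues in the open left half-plane, then the points converging to a point of it form an open set, on which the limit map is a $C^1$ submersion [6].

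Both flows commute with the rotations $(P,W,Y)\mapsto(O^\top PO,O^\top W,O^\top Y)$, for orthogonal $O$. A moving frame $\dot O=O\Omega$, with $\Omega$ skew, adds $(P\Omega-\Omega P,-\Omega W,-\Omega Y)$ to the vector field.

In this appendix $W$ is $n\times m$ with $n,m\ge1$, and the data modes are renumbered $1,\dots,m$.

### A.1 Step 1 – Settling or rank-one blow-up

**Lemma A.1.** *For almost every initial value $(G,Z)$, the solution of (3) satisfies one of the following.*

*(S) It converges to $(P_\infty,0)$, with $P_\infty$ Hurwitz.*

*(B) It blows up at a finite time $T$, and $(T-t)(P,W)\to c_1^{-1}(uu^\top,ue_1^\top)$ for a unit vector $u$.*

*Proof.* The matrix $P-G$ is positive semidefinite and increasing. Put $\phi=\operatorname{tr}P$. Then $|P|\le|G|+\phi-\operatorname{tr}G$, and
$$\dot\phi\ge c_m|W|^2=c_m(|P|^2-\operatorname{tr}D)\ge c_m(\phi^2/n-\operatorname{tr}D).$$

Suppose $\phi$ is bounded. Then the solution is global, $P$ and $|W|$ converge, and $W\to0$. By (F1), almost every such initial value has $n_+(P_\infty)=0$. If $P_\infty$ has an imaginary eigenvalue, Lemma 3.3 shows that all $\Phi_\omega(G,Z)$ are positive semidefinite and one is singular. Then either $G$ has an imaginary eigenvalue or $\chi=1$. Both are null events, the second because $\chi$ is homogeneous of degree one in $Z$. This gives (S).

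Suppose $\phi$ is unbounded. The inequalities give a finite blow-up time $T$ and an upper bound on $(T-t)|(P,W)|$. This quantity also has a positive lower bound, because the vector field is quadratic. In the variables $(\hat P,\hat W)=(T-t)(P,W)$ and $s=\log(T/(T-t))$,

$$
\frac{d\hat P}{ds}=\hat WC\hat W^\top-\hat P,\qquad
\frac{d\hat W}{ds}=\hat P^\top\hat WC-\hat W. \tag{5}
$$

The skew part of $\hat P$ is $O(e^{-s})$. Let $S$ be its symmetric part, and set
$$f=\tfrac14|S|^2+\tfrac12|\hat W|^2-\tfrac12\operatorname{tr}(\hat W^\top S\hat WC).$$
Then $dS/ds=-2\nabla_Sf$ and $d\hat W/ds=-\nabla_{\hat W}f+O(e^{-s})$. After rescaling $S$ by a constant, (F2) gives convergence to a nonzero critical point.

At that point the columns $w_j$ of $\hat W$ satisfy $c_jSw_j=w_j$ and $S=\sum c_jw_jw_j^\top$. The $c_j$ are distinct, so the nonzero columns are $w_j=u_j/c_j$ with the $u_j$ orthonormal.

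For each nonzero column, the linearisation of (5) acts as $\begin{pmatrix}-1&2\\1&0\end{pmatrix}$ on the span of $(u_ju_j^\top,0)$ and $(0,u_je_j^\top)$. This contributes the eigenvalue $1$. If the only nonzero column has $j>1$, the direction $(0,u_je_1^\top)$ contributes the further eigenvalue $c_1/c_j-1>0$.

So every limit other than those in (B) has at least two unstable eigenvalues. By (F1), the corresponding points $T(G,Z)$ lie in countably many manifolds of codimension at least two. Allowing $T$ to vary adds one dimension, and still gives a null set. ∎

### A.2 Step 2 – The remaining block during a blow-up

Choose a moving frame with $\Omega=\begin{pmatrix}0&-\rho^\top\\ \rho&0\end{pmatrix}$ in which
$$
P=\begin{pmatrix}p&b^\top\\h&\tilde P\end{pmatrix},\qquad
W=\begin{pmatrix}x&v^\top\\0&\tilde W\end{pmatrix},\qquad
Y=\begin{pmatrix}y&v_a^\top\\w_a&\tilde Y\end{pmatrix},\qquad x>0.
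$$
Write $A=\operatorname{diag}(a,\tilde A)$ and $C=\operatorname{diag}(c,\tilde C)$. Call $h,w_a,\tilde P,\tilde W,\tilde Y$ the *lower blocks*. For a scale $\varsigma>0$, put
$$M=\varsigma+\max(|v|,|v_a|),\qquad \nu=M/x.$$

The next lemma covers two cases.

- **Case I:** a curve solving (1) up to additive errors of norm at most $\varsigma^2$, considered while $x\le\epsilon$.
- **Case II:** a solution of (3). Here we set $A=0$ and $Y=W$, and $x$ is unrestricted.

**Lemma A.2.** *The following holds for all small $\epsilon>0$, with constants depending only on the dimensions, the data and $\beta$. Suppose $|D|\le\varsigma^2$ throughout. At time $t_0$, suppose $p>0$, $\nu\le\epsilon$, $|y/x-1|\le\epsilon$, and each lower block has norm at most $\varsigma$. Then for $t\ge t_0$ each lower block has norm at most $2\varsigma$, and*
$$\dot x\ge\tfrac c2x^2,\quad \nu\le\nu(t_0)\Big(\frac{x(t_0)}x\Big)^\kappa,\quad \Big|\frac px-1\Big|\le K\nu,\quad |b|\le K\varsigma\nu,\quad \tfrac12\le\frac yx\le2.$$
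*The total variation of $(\tilde P,\tilde W)$ is at most $K\varsigma\nu(t_0)$. In Case II the same bound holds for $h$.*

*Proof.* Work on the maximal interval on which the lower blocks are at most $2\varsigma$, $\nu\le2\epsilon$ and $y/x\in[\frac12,2]$. The identities
$$D_{11}=p^2+|h|^2-x^2-|v|^2,\qquad D_{21}=pb+\tilde P^\top h-\tilde Wv$$
give $p=x(1+O(\nu^2))$ and $b=O(\varsigma\nu)$. The blocks of the residual are
$$
\begin{aligned}
R_{11}&=cy-apx=O(x),& R_{12}&=v_a^\top\tilde C-(pv^\top+b^\top\tilde W)\tilde A=O(M),\\
R_{21}&=cw_a-axh=O(\varsigma),& R_{22}&=\tilde Y\tilde C-(hv^\top+\tilde P\tilde W)\tilde A=O(\varsigma).
\end{aligned}
$$
Up to the additive errors, the frame condition is $x\rho=bR_{11}+\tilde P^\top R_{21}$, so $\rho=O(\varsigma\nu)$. Up to the same errors,

$$
\begin{aligned}
\dot{\tilde P}&=R_{22}\tilde W^\top-\rho b^\top-h\rho^\top,\\
\dot{\tilde W}&=bR_{12}+\tilde P^\top R_{22}-\rho v^\top,\\
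\dot h&=xR_{21}+R_{22}v-p\rho+\tilde P\rho.
\end{aligned} \tag{6}
$$

Hence $\dot{\tilde P}$ and $\dot{\tilde W}$ are $O(\varsigma M)$. With errors $O(\varsigma M)$,
$$\dot h=-ax^2h+cxw_a,\qquad \dot w_a=-\beta w_a,\qquad \dot{\tilde Y}=\beta(\tilde W-\tilde Y).$$
With errors $O(\varsigma^2)$,
$$\dot x=p(cy-apx),\quad \dot y=\beta(x-y),\quad \dot v=p\tilde Cv_a-p^2\tilde Av,\quad \dot v_a=\beta(v-v_a).$$
The equations for the teacher are needed only in Case I. In that case $\frac d{dt}(y/x)=\beta(1-y/x)+O(x)$. So in both cases $y/x=1+O(\epsilon)$ and $\dot x=(c+O(\epsilon))x^2$.

Consider whichever of $|v|,|v_a|$ is larger, and use $\varsigma^2\le2\epsilon xM$. The upper right derivative of $M$ is then at most $(c_2+O(\epsilon))xM$, where $c_2=0$ if $m=1$. As $c_2<c$, this proves the bound on $\nu$. It also gives
$$\int M\,dt\le\frac2c\int\nu\,\frac{dx}x\le K\nu(t_0).$$

The variation bounds follow. In Case I we also get $\int x|w_a|\,dt=O(\epsilon\varsigma)$. Thus every lower block is at most $(1+O(\epsilon))\varsigma$. All conditions defining the interval hold strictly, so they cannot fail. ∎

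### A.3 Step 3 – Deflation

Consider a solution of type (B). Choose $t_0$ near $T$, and let $\varsigma$ be the largest of $1$, $|D|^{1/2}$ and the norms of the lower blocks at $t_0$. By (B), $p(t_0)>0$ and $\nu(t_0)\to0$ as $t_0\to T$. So Lemma A.2 applies.

It shows that $b\to0$ and that $(h,\tilde P,\tilde W)$ converges. The frame also converges, since $\rho=cb$ is bounded. Call the limit $(G',Z')$ of $(\tilde P,\tilde W)$ the *deflation* of $(G,Z)$. It is defined up to rotation.

**Lemma A.3.**

*(i) $\Phi_\omega(G',Z')$ is the compression of $\Phi_\omega(G,Z)$ to $u^\perp$.*

*(ii) If $\chi(G,Z)<1$, then $\chi(G',Z')<1$ and $n_+(G')=n_+(G)-1$.*

*(iii) The initial values whose deflation lies in a given rotation-invariant null set form a null set.*

*Proof.* (i) In the moving frame, the lower right block of $\Phi_\omega(P,W)$ is $bb^\top+\Phi_\omega(\tilde P,\tilde W)$. Apply Lemma 3.3 and let $t\to T$.

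(ii) By (i), every $\Phi_\omega(G',Z')$ is positive definite. By Lemma 3.3, $P(t)$ has no imaginary eigenvalue, so $n_+(P(t))$ is constant. Moreover,
$$\det(\ell I-P)=(\ell-p)\det\Big(\ell I-\tilde P-\frac{hb^\top}{\ell-p}\Big).$$
As $p\to+\infty$, this shows that $n-1$ eigenvalues converge to those of $G'$, none of which is imaginary. The trace shows that the last eigenvalue has real part tending to $+\infty$.

(iii) For (3) we have $\dot x=cpx$ and $\rho=cb$ exactly. In addition to (6),
$$\dot p=cx^2+v^\top\tilde Cv+cb^\top(h+b),\qquad \dot b=\tilde W\tilde Cv+c\tilde P^\top b-cpb,$$
$$\dot v=p\tilde Cv+\tilde C\tilde W^\top h+c\tilde W^\top b.$$
Use $s=\log x$ as time, and set $\vartheta=1/x$, $\bar v=v/x$, $\bar p=p/x$. Since $d/ds=(\vartheta/(c\bar p))\,d/dt$, the resulting autonomous system is smooth on $\bar p>0$, including at $\vartheta=0$.

The set $\{\vartheta=0,\bar v=0,b=0,\bar p=1\}$ is a manifold of equilibria, parametrised by $(h,\tilde P,\tilde W)$. The transverse linearisation is triangular. Its eigenvalues are $-1$ for $\vartheta$ and $b$, $-2$ for $\bar p$, and $c_j/c-1<0$ for $\bar v$. By Lemma A.2, every solution of type (B) converges to this manifold.

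By (F3), deflation is a submersion on its basin, so it pulls null sets back to null sets within the slice $We_1=(x,0)^\top$. Rotation invariance and Fubini's theorem give a null set in the full space. An initial value as in (iii) reaches this set at some rational time. Since flow maps are diffeomorphisms onto their images, (iii) follows. ∎

### A.4 Step 4 – Counting the deflations

Start from $(G^0,Z^0)=(G,Z)$. Given $(G^k,Z^k)$, run (3) with the data modes $k+1,\dots,N$. In case (B), let $(G^{k+1},Z^{k+1})$ be the deflation. Stop when (S) occurs or $k=\min(d,N)$, and call the stopping index $r$. In the second case put $P_\infty=G^r$, which may be empty. Lemmas A.1 and A.3(iii) show that this procedure is defined for almost every $(G,Z)$.

Suppose $\chi<1$. Then $n_+(G^k)=n_+(G)-k$. If the procedure stops by (S), Lemma 3.3 gives $n_+(G^r)=n_+(P_\infty)=0$. Otherwise $r=\min(d,N)\le n_+(G)\le d$. Both cases give Theorem 3.2(b).

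In general, $(P_\infty-i\omega I)^*(P_\infty-i\omega I)$ is a compression of $\Phi_\omega(G,Z)$ to a subspace of codimension $r$. Hence $\Phi_\omega(G,Z)$ has at most $r$ negative eigenvalues. In particular $r=0$ forces $\chi<1$, outside a null set. Together with (b), this proves (c).

## Appendix B: Convergence of the Full Flow

We now prove Theorem 3.2(a) for this $r$.

### B.1 Step 1 – Learned modes stay in place

Fix $k$, and put $p_i=\lambda_i$ for $i\le k$ and $p_i=0$ for $i>k$. Let $\mathcal E_k$ be the equilibrium at which $P,W,Y$ are diagonal with entries $p_i$. Split all matrices after row and column $k$.

In the *$k$-frame*, $W_{21}=0$, $W_{11}$ is upper triangular with positive diagonal, and $\Omega_{22}=0$. Below the diagonal, the first $k$ columns of $\Omega$ then agree with $(P^\top R)_{\cdot,1:k}W_{11}^{-1}$. So the framed flow is smooth and autonomous, and $\Omega=O(|R|)$.

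Let $z=(P_{22},W_{22},Y_{22})$, and let $\xi$ collect the deviations of all other coordinates from $\mathcal E_k$. Two parts of $\xi$ are
$$\xi_{\rm row}=(P_{12},P_{21},Y_{21}),\qquad \xi_{\rm off}=(\xi_{\rm row},W_{12},Y_{12}).$$
The sets $\{\xi=0\}$ and $\{z=0,\ \xi_{\rm row}=0\}$ are invariant. Block multiplication gives

$$
\begin{aligned}
\dot P_{22}&=R_{22}W_{22}^\top-\Omega_{21}P_{12}-P_{21}\Omega_{21}^\top,\\
\dot W_{22}&=P_{12}^\top R_{12}+P_{22}^\top R_{22}-\Omega_{21}W_{12},\\
\dot Y_{22}&=\beta(W_{22}-Y_{22})-\Omega_{21}Y_{12}.
\end{aligned} \tag{7}
$$

Here $R_{22}=Y_{22}C_{22}-(P_{21}W_{12}+P_{22}W_{22})A_{22}$ and $R_{12}=O(|\xi_{\rm off}|)$. Also $\Omega_{21}=(P_{12}^\top R_{11}+P_{22}^\top R_{21})W_{11}^{-1}=O(|\xi_{\rm row}|)$. Therefore, on compact sets,

$$
\dot z=F(z)+O(|\xi_{\rm row}|\,|\xi_{\rm off}|), \tag{8}
$$

where $F$ is the vector field (1) for the remaining modes.

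We also use the equations for $R$ and the teacher lag $E=W-Y$:

$$
\dot R=\beta EC-(PP^\top R+RW^\top W)A-\Omega R,\qquad \dot E=P^\top R-\beta E-\Omega E. \tag{9}
$$

**Lemma B.1.** *There is $\delta>0$ such that, if $|\xi(t_0)|\le\delta$ and $|D|\le\delta$, then*
$$|\xi(t)|\le Ke^{-\kappa(t-t_0)}|\xi(t_0)|+K|D|$$
*for as long as $|z|\le\delta$. The linearised flow at $\mathcal E_k$ is bounded for $t\ge0$.*

*Proof.* Both $\dot\xi$ and $(D_{11},D_{12})$ vanish on $\{\xi=0\}$. They therefore equal linear expressions $L\xi$ and $J\xi$, up to errors $O((|\xi|+|z|)|\xi|)$. In the frame, $\dot D=D\Omega-\Omega D$ vanishes to second order at $\mathcal E_k$. Hence $JL=0$.

Linearising (9) at $\mathcal E_k$, the pair $(R_{ij},E_{ij})$ evolves by the matrix
$$\begin{pmatrix}-a_j(p_i^2+p_j^2)&\beta c_j\\p_i&-\beta\end{pmatrix}.$$
Its trace is negative. Its determinant $\beta a_j(p_i^2+p_j^2-p_i\lambda_j)$ is positive whenever $\min(i,j)\le k$; for $i\le k<j$ this uses $\lambda_i>\lambda_j$. The other entries of $(R,E)$ vanish to first order when $z=0$.

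The velocity is linear in $(R,E)$. So every solution of $\dot\xi=L\xi$ converges to a point where the linearised $R$ and $E$ vanish. By (8), the linearisation in $z$ fixes $P_{22},W_{22}$ and relaxes $Y_{22}$. This proves boundedness.

Suppose such a limit, with components $\delta P$ and $\delta W=\delta Y$, also lies in $\ker J$. Then
$$(\lambda_j-p_i)\delta W_{ij}=p_j\delta P_{ij},\qquad p_i(\delta P_{ij}-\delta W_{ji})+p_j(\delta P_{ji}-\delta W_{ij})=0.$$
These equations force it to be zero:

- For $j\le k$ and $i>j$, the frame gives $\delta W_{ij}=0$, hence $\delta P_{ij}=0$.
- For $i=j\le k$, we get $\delta P_{ii}=0$ and then $\delta W_{ii}=0$.
- For $i<j\le k$, elimination gives $(\lambda_i^2-\lambda_i\lambda_j+\lambda_j^2)\delta W_{ij}=0$, so both entries vanish.
- For $i\le k<j$, the two equations give $\delta W_{ij}=0$ and $\delta P_{ij}=0$ respectively.

Thus $L$ is Hurwitz on $\ker J$, which contains its range. Let $\Pi$ be the orthogonal projection onto $(\ker J)^\perp$. Then $L-\Pi$ is Hurwitz and $|\Pi\xi|\le K|J\xi|$. Consequently
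$$\dot\xi=(L-\Pi)\xi+O\big(|D|+(|\xi|+|z|)|\xi|\big).$$
Duhamel's formula and Grönwall's inequality finish the proof. ∎

### B.2 Step 2 – The plateau

It suffices to prove (a) along a subsequence of any sequence $\alpha\to0$. Note that $|D|=O(\alpha^2)$. We prove the following by induction on $k\le r$.

**(H$_k$)** *There are times $t_k$ and $k$-frames with $\xi(t_k)=O(\alpha^2)$ and $z(t_k)/\alpha\to(G^k,Z^k,Z^k)$.*

This holds for $k=0$. Assume it for $k$. While $|z|\le\delta$, Lemma B.1 and (8) give $\xi=O(\alpha^2)$ and $\dot z=F(z)+O(\alpha^4)$.

While $z=O(\alpha)$, we have $\dot E_{22}=-\beta E_{22}+O(\alpha^2)$, so $E_{22}=o(\alpha)$. In the time $\tau=\alpha(t-t_k)$, the pair $(P_{22},W_{22})/\alpha$ therefore solves (3) up to $o(1)$. By Grönwall's inequality, it converges to the solution from $(G^k,Z^k)$, uniformly on compact subintervals of that solution's lifespan.

### B.3 Step 3 – Growth of the next mode

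Let $k<r$, so that the limiting solution blows up at a time $T$. Choose a constant $\varsigma_0$ strictly larger than $1$, than $|G^\top G-ZZ^\top|^{1/2}$, and than the supremum of its lower blocks near $T$.

Apply Case I of Lemma A.2 to $z$, with $\varsigma=\alpha\varsigma_0$ and $t_0=t_k+\tau_0/\alpha$. Fix $\epsilon<\lambda_{k+1}/2$ so small that the conclusions of that lemma keep $|z|<\delta$. The additive errors are then $O(\alpha^4)$. The balance of $z$ is $D_{22}-P_{12}^\top P_{12}$, which has norm at most $\varsigma^2$. By Step 2, the conditions at $t_0$ hold when $\tau_0$ is close to $T$ and $\alpha$ is small.

Let $t_*$ be the first time after $t_k$ at which $x=\epsilon$. Since $x(t_0)=O(\alpha)$, we have $\nu(t_*)\to0$. The lower blocks and $b$ are $O(\alpha)$.

Between $t_0$ and $t_*$, the pair $(\tilde P,\tilde W)/\alpha$ moves by at most $K\varsigma_0\nu(t_0)$. The time $t_*$ does not depend on $\tau_0$. Letting $\alpha\to0$ and then $\tau_0\to T$ therefore gives, up to rotation,
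$$(\tilde P,\tilde W)(t_*)/\alpha\longrightarrow(G^{k+1},Z^{k+1}).$$

### B.4 Step 4 – Saturation

For a single mode, (1) is the real case of the complex scalar system

$$
\dot x=p^*\varrho,\qquad \dot p=\varrho x^*,\qquad \dot y=\beta(x-y),\qquad \varrho=cy-apx. \tag{10}
$$

With $\lambda=c/a$, we have $(\lambda-p)x=\varrho/a+\lambda(x-y)$ and $\dot\varrho=c\beta(x-y)-a(|p|^2+|x|^2)\varrho$. Hence

$$
\frac d{dt}\Big(|\lambda-p|^2+\frac{|\varrho|^2}{a\beta}\Big)=-2\Big(\frac1a+\frac{|p|^2+|x|^2}\beta\Big)|\varrho|^2. \tag{11}
$$

Since $|p|^2-|x|^2$ is conserved, solutions are bounded. By LaSalle's principle they approach the set of equilibria.

Now switch to the $(k+1)$-frame and its coordinates $(\xi,z)$. Along a subsequence, the state at $t_*$ converges to a diagonal state. It agrees with $\mathcal E_k$ except in mode $k+1$, where $p=x=\epsilon$ and $y\in[\epsilon/2,2\epsilon]$.

From that state, the flow stays diagonal with $p=x$, and $(x,y)$ stays in the invariant square $[\epsilon/2,\lambda_{k+1}]^2$. By (11), it converges to $\mathcal E_{k+1}$. Continuous dependence gives two conclusions. First, $\xi_{\rm off}(t_*+s)\to0$ for each fixed $s$. Second, the true solution enters the neighbourhood of Lemma B.1 in bounded time. Thus, while $|z|\le\delta$,

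$$
|\xi(t_*+s)|\le Ke^{-\kappa s}+K\alpha^2. \tag{12}
$$

Put $t_{k+1}=t_*+2\kappa^{-1}\log(1/\alpha)$ and $\zeta=(z,\xi_{\rm row})$. By Step 3, $\zeta(t_*)=O(\alpha)$. Since $\{\zeta=0\}$ is invariant,
$$\dot\zeta=\big(B+O(|\xi|+|\zeta|)\big)\zeta.$$
Here $e^{Bt}$ is a quotient of the linearised flow, so it is bounded. Grönwall's inequality, (12) and a continuity argument give $\zeta=O(\alpha)$ on $[t_*,t_{k+1}]$. In particular (12) holds there, and $\xi(t_{k+1})=O(\alpha^2)$.

By (12) and dominated convergence, $\int_{t_*}^{t_{k+1}}|\xi_{\rm off}|\,dt\to0$. So (8) shows that $(P_{22},W_{22})$ moves by
$$O(\alpha^2\log(1/\alpha))+O(\alpha)\int_{t_*}^{t_{k+1}}|\xi_{\rm off}|\,dt=o(\alpha).$$
The same estimate, with the damping $-\beta E_{22}$, gives $E_{22}(t_{k+1})=o(\alpha)$. This proves (H$_{k+1}$).

### B.5 Step 5 – No later escape

Take $k=r$. Freeze the coefficients of (9) at $\Omega=0$, $P=\operatorname{diag}(\lambda_1,\dots,\lambda_r,\alpha P_\infty)$ and the encoder of $\mathcal E_r$. The four blocks of $(R,E)$ decouple. The first three are $O(\alpha)$ perturbations of the Hurwitz systems in Lemma B.1.

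If the $22$ block is nonempty, the procedure stopped by (S), so $P_\infty$ is Hurwitz. In this block put $U=R+EC$. Then
$$\dot U=\alpha P_\infty^\top UC+O(\alpha|E|+\alpha^2|U|),\qquad \dot E=-\beta E+O(\alpha|U|+\alpha|E|).$$
Choose a positive quadratic form $Q$ with derivative $-|U|^2$ along $\dot U=P_\infty^\top UC$. For small $\alpha$,
$$\frac d{dt}\big(Q(U)+|E|^2\big)\le-\frac\alpha2\big(|U|^2+|E|^2\big).$$
So the whole frozen system has propagator bounded by $Ke^{-2\kappa\alpha t}$, with constants independent of $\alpha$. For a small fixed $\delta_1$, perturbing its coefficients by $O(\delta_1\alpha)$ preserves the bound $Ke^{-\kappa\alpha t}$.

Given $\delta_2>0$, Step 2 provides a time $t_0$ at which $z$ is within $\delta_2\alpha$ of $(\alpha P_\infty,0,0)$. Consider the interval on which $|(R,E)|\le\delta_1\alpha$ and $(P_{22},W_{22})$ stays within $\delta_1\alpha$ of $(\alpha P_\infty,0)$. There, Lemma B.1 gives $\xi=O(\alpha^2)$, so the coefficients of (9) differ from the frozen ones by $O(\delta_1\alpha)$. Hence
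$$|(R,E)(t)|\le K\delta_2\alpha\,e^{-\kappa\alpha(t-t_0)}.$$
By (7), $|\dot P_{22}|+|\dot W_{22}|\le K\alpha|R|$. These blocks therefore move by at most $K\delta_2\alpha$ in total. For $\delta_2$ small compared with $\delta_1$, the interval is infinite.

Thus $(R,E)$ is integrable, and the solution converges in the original coordinates. In the limit $R=E=0$, so column $j$ of $W_\infty$ satisfies $Pw_j=\lambda_jw_j$. The spectrum of the limiting $P$ is within $O(\alpha)$ of $\{\lambda_1,\dots,\lambda_r,0\}$. Hence $w_j=0$ for $j>r$. Finally, Lemma B.1 gives $\limsup_{t\to\infty}|\xi|\le K|D|$, which yields the stated Gram matrix. ∎

## Appendix C: Proof of Theorem 4.2

The matrices $P$, $WV^\top$ and $YV^\top$ remain real polynomials in $O$, and the rows of $W$ and $Y$ remain in the row space of $V$. Each eigenvalue $e^{i\theta_0}$ of $O$ therefore gives a copy of (10), started at $p=\alpha e^{i\theta_0}$ and $x=y=\varepsilon$. By conjugation, take $0\le\theta_0\le\pi$. Put $\alpha_\varepsilon^2=|p|^2-|x|^2=\alpha^2-\varepsilon^2$.

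For fixed $p=\alpha e^{i\theta}$, the linear system for $(x,y)$ has eigenvalues
$$\ell_\pm=\tfrac12\big(-\beta-\sigma\pm\sqrt\Delta\big),\qquad \Delta=(\beta-\sigma)^2+4\beta cp^*,$$
with the principal square root. As computed in [4], $\operatorname{Re}\ell_+$ has the sign of $\mu_\beta(\theta)-1$.

**Subcritical eigenvalues.** If $\mu_\beta(\theta_0)<1$, this system is Hurwitz. For small $\varepsilon$, a continuity argument shows that $(x,y)$ decays exponentially, while $p$ moves by $O(\varepsilon^2)$ and converges.

**Supercritical eigenvalues.** Suppose $\mu_\beta(\theta_0)>1$. Then $\theta_0<\pi$. Also $\mu>1$: otherwise $\beta\sigma/(\beta+\sigma)^2\le1/4$ makes (4) increasing in $\cos\theta$, with maximum $\mu\le1$. Since (4) is concave in $\cos\theta$, we have $\mu_\beta>1$ on $[0,\theta_0]$. This remains true with $\alpha_\varepsilon$ in place of $\alpha$.

By (11), either $(x,y)\to0$, or $p\to\lambda$ and $|x|^2\to\lambda^2-\alpha_\varepsilon^2>0$. In the second case the linear system for $(\varrho,x-y)$ has a Hurwitz limit, so the solution converges with $x\ne0$. It remains to exclude the first case.

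Let $w=y/x$, $\psi=\arg w$ and $\theta=\arg p$. While $xy\ne0$,
$$\dot\psi=-\frac\beta{|w|}\sin\psi+c|p||w|\sin(\theta-\psi),\qquad \dot\theta=-\frac{c|x|^2|w|}{|p|}\sin(\theta-\psi).$$
Checking its three sides shows that the triangle $0\le\psi\le\theta\le\theta_0$ is invariant.

The variables $x,y$ cannot vanish together, since they solve a linear system. A first zero of $y$ would force $\psi\to\pi$ modulo $2\pi$. A first zero of $x$ would force $\psi-\theta\to\pi$ modulo $2\pi$. Both are impossible in the triangle. Hence $\theta$ decreases to some $\theta_\infty\in[0,\theta_0]$.

If $(x,y)\to0$, then $p\to\alpha_\varepsilon e^{i\theta_\infty}$, and the limiting linear system has $\operatorname{Re}\ell_-<0<\operatorname{Re}\ell_+$. The direction of $(x,y)$ must approach the stable eigenvector, since otherwise the solution enters an expanding invariant cone. Therefore
$$w\longrightarrow\frac\beta{\beta+\ell_-}=\frac{2\beta}{\beta-\sigma-\sqrt\Delta},$$
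with $\sigma$ and $\Delta$ evaluated at the limit. There $\operatorname{Re}\sqrt\Delta>\beta+\sigma$ and $\operatorname{Im}\sqrt\Delta\le0$. So the limit of $w$ has negative real part and nonpositive imaginary part. This contradicts $0\le\psi\le\theta_0<\pi$.

Thus $x$ has a nonzero limit exactly for the supercritical eigenvalues, and their number is the rank of $W_\infty$. ∎
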